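\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{The prediction error of principal component regression under misspecification}
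\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study principal component regression (PCR) as an estimator of the best linear predictor. The residual is then uncorrelated with the covariate, but it need not be conditionally centered. For sub-Gaussian data, any covariance operator and any number $d$ of components satisfying an effective rank condition, we determine the worst-case error caused by the residual up to constants. It is $\sigma^2(d/n+y_d^2)$, where $y_d$ is an explicit fixed point that controls the upward bias of empirical eigenvalues. The second term is absent if one uses population components or splits the sample. For isotropic covariates in dimension $p\le cn$, it can make one component as costly as all $p$ variables. For a fixed covariance operator of infinite rank and a nondecreasing sequence $d_n\to\infty$ with $d_n\le n$, we then prove that PCR is consistent for all sub-Gaussian distributions if and only if both $d_n$ and the effective rank at $d_n$ are $o(n)$. In particular, every such sequence is inconsistent for some bounded distribution.
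\end{abstract}

\section{Introduction}

Consider a real-valued response $Y$ and a covariate $X$ in a separable Hilbert space $(\HH,\langle\cdot,\cdot\rangle)$, both centered and square-integrable. We assume that a best linear predictor of $Y$ exists, that is,
\begin{equation}\label{EqModel}
Y=\langle f,X\rangle+\epsilon,\qquad \E(\epsilon X)=0,\qquad \E\epsilon^2=\sigma^2>0
\end{equation}
for some $f\in\HH$. The task is to estimate $f$ from an i.i.d.\ sample $(Y_i,X_i)_{i\le n}$, with the excess prediction risk as loss.

Equation \eqref{EqModel} defines $f$ and does not require $\E(Y\,|\,X)$ to be linear. It is the natural framework whenever a linear predictor serves as an approximation (see Buja et al.~\cite{Buja}). We call the model well-specified if, in addition, $\E(\epsilon\,|\,X)=0$.

Principal component regression (PCR) fits least squares on the first $d$ empirical principal components. These components are chosen without looking at the responses, so one expects them to cost only $d$ degrees of freedom. Hucker and Wahl \cite{HW} confirmed this for well-specified sub-Gaussian models. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance operator $\Sigma$, and define the effective rank $r_d=\sum_{k>d}\lambda_k/\lambda_d$. Under a condition of the form $\max(d,r_d)\le cn$, they showed that PCR has variance at most of order $\sigma^2d/n$, like the oracle that knows the population components. When the effective rank is larger and the Karhunen-Lo\`eve coefficients are independent, they showed that the upward bias of the empirical eigenvalues regularizes PCR.

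Our goal is to find out what remains of these two conclusions under \eqref{EqModel}. The residuals and the empirical eigenvectors now depend on the same covariates, and conditioning on the design no longer separates them. We show that both conclusions change.

First, for sub-Gaussian data and $\max(d,r_d)\le cn$, the worst-case error caused by the residual has the exact order
\[
\sigma^2\Big(\frac dn+y_d^2\Big),\qquad\text{where}\qquad
y_d=\frac1n\sum_{k>d}\frac{\lambda_k}{\lambda_d-\lambda_k+y_d\lambda_d}.
\]
This holds for every $\Sigma$, with no spectral gap condition (Theorem \ref{ThmClassical}). Both the oracle and PCR with sample splitting keep the order $\sigma^2d/n$. The additional term is therefore the cost of using the same covariates in both steps.

Second, for fixed $\Sigma$ of infinite rank and nondecreasing $d_n\to\infty$ with $d_n\le n$, the condition $\max(d_n,r_{d_n})=o(n)$ is necessary and sufficient for consistency under all sub-Gaussian distributions (Theorem \ref{ThmHigh}). The oracle only needs $d_n=o(n)$.

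The cause is the eigenvalue upward bias. In our least favorable distribution, the vector $n^{-1}\sum_i\epsilon_iX_i$ is a multiple of $(\hat\Sigma-\theta\lambda_d)u_d$, where $\hat\Sigma$ is the empirical covariance operator, $u_d$ is the $d$th eigenvector of $\Sigma$, and $\theta$ is close to one. This vector has mean zero. However, PCR retains only its components along large empirical eigenvalues, and so turns the upward bias into a spurious regression coefficient.

Most of the literature on PCR treats well-specified models. Besides \cite{HW}, we mention the proportional asymptotics of Green and Romanov \cite{GR}, the bounds under a gap condition of Lecu\'e, Li, and Shang \cite{LLS}, and the instance-wise bounds of Kim et al.~\cite{Kim}, which sharpen those of \cite{HW} for independent coefficients. In \cite{Kim} and in Zhao \cite{Zhao}, the upward bias attenuates the signal. That effect is proportional to $f$, while ours is present for $f=0$.

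Without a correct model, Hsu, Kakade, and Zhang \cite{HKZ} analyze least squares and ridge regression, and Lin et al.~\cite{Lin} analyze general spectral methods. Their bounds involve the effective dimension $\sum_k\lambda_k/(\lambda_k+\lambda)$, which has order $d+r_d$ at $\lambda=\lambda_d$. Our term $y_d^2$ is at most $r_d/n$ and can be as small as a multiple of $(r_d/n)^2$. Brownlees, Gu{\dh}mundsson, and Wang \cite{BGW} study PCR without a model for the response when the leading eigenvalues grow with the dimension.

The closest negative result is due to Shamir \cite{Shamir}, who showed that minimum-norm interpolation, the case $d=n$, is in general inconsistent under misspecification. We use his mechanism when $d_n/n\not\to0$. The case $d_n=o(n)$, in which the oracle is consistent, needs a different argument. Related effects are the distortion of principal components by heteroskedasticity (Zhang, Cai, and Wu \cite{ZCW}) and the bias of cross-validation after unsupervised preprocessing (Moscovich and Rosset \cite{MR}).

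\subsection{Basic notation}

For $g\in\HH$, we put $\|g\|_{L^2}^2=\E\langle g,X\rangle^2$ and $\|g\|_n^2=n^{-1}\sum_{i\le n}\langle g,X_i\rangle^2$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are used both in $\HH$ and in Euclidean spaces. Operator and Hilbert-Schmidt norms are written $\|\cdot\|_\infty$ and $\|\cdot\|_2$, the semidefinite order is written $\preceq$, and $g\otimes h$ is the map $x\mapsto\langle h,x\rangle g$. We set $\|Z\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}\E^{1/p}|Z|^p$. The values of the positive constants $c,C$ may differ between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Main results}

The statements of this section are proved in Section \ref{SecProofs}, using the tools of Section \ref{SecTools}.

\subsection{Principal component regression}

We write the population and empirical covariance operators as
\[
\Sigma=\E(X\otimes X)=\sum_{k\ge1}\lambda_kP_k,\qquad
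\hat\Sigma=\frac1n\sum_{i=1}^nX_i\otimes X_i=\sum_{k\ge1}\hat\lambda_k\hat P_k,
\]
with nonincreasing eigenvalues, $P_k=u_k\otimes u_k$ and $\hat P_k=\hat u_k\otimes\hat u_k$. After restricting $\HH$, we may assume that all $\lambda_k$ are positive and that $(u_k)$ and $(\hat u_k)$ are orthonormal bases. We abbreviate $P_{>d}=\sum_{k>d}P_k$ and $\tr_{>d}(\Sigma)=\sum_{k>d}\lambda_k$, and similarly for other index ranges and for $\hat\Sigma$. The number of components always satisfies $1\le d<\dim\HH$.

For a finite-dimensional subspace $U$, let $\hat f_U$ be a minimizer of $\sum_i(Y_i-\langle g,X_i\rangle)^2$ over $g\in U$. The PCR estimator is
\[
\hat f_d=\hat f_{\hat U_d},\qquad \hat U_d=\operatorname{span}(\hat u_1,\dots,\hat u_d).
\]
Ties between eigenvalues or minimizers may be broken in any way. By \eqref{EqModel}, the excess prediction risk of $g\in\HH$ equals $\|g-f\|_{L^2}^2$. If $\hat\lambda_d>0$, then the normal equations give
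\begin{equation}\label{EqDec}
\hat f_d-f=-\hat P_{>d}f+W^2\xi,\qquad
W=\sum_{l\le d}\hat\lambda_l^{-1/2}\hat P_l,\qquad
\xi=\frac1n\sum_{i=1}^n\epsilon_iX_i.
\end{equation}
The term $W^2\xi$ is the error caused by the residual. It does not depend on $f$ and satisfies $\|W^2\xi\|_n=\|W\xi\|$.

\subsection{The oracle estimator and sample splitting}

\begin{assumption}\label{SubGauss}
There is a constant $L$ such that $\|\epsilon\|_{\psi_2}\le L\sigma$ and $\|\langle g,X\rangle\|_{\psi_2}\le L\|g\|_{L^2}$ for all $g\in\HH$.
\end{assumption}

We compare PCR with two benchmarks. The oracle $\hat f_d^{\,oracle}$ is the least squares estimator on $\operatorname{span}(u_1,\dots,u_d)$. The estimator $\hat f_d^{\,split}$ computes $d$ principal components from the first $\lceil n/2\rceil$ observations and fits least squares on the remaining ones. Both obey standard bounds (compare \cite{HKZ}), in which misspecification plays no role. Put
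\[
b_d=\lambda_{d+1}+\frac{\tr_{>d}(\Sigma)}{n}.
\]

\begin{proposition}\label{PropOracle}
Under Assumption \ref{SubGauss}, there are $c,C>0$ depending only on $L$ such that, for $d\le cn$ and $1\le t\le cn$,
\begin{align*}
\|\hat f_d^{\,oracle}-f\|_{L^2}^2&\le C\Big(\lambda_{d+1}\|f\|^2+\sigma^2\frac{d+t}{n}\Big),\\
\|\hat f_d^{\,split}-f\|_{L^2}^2&\le C\Big(b_d\|f\|^2+\sigma^2\frac{d+t}{n}\Big)
\end{align*}
with probability at least $1-Ce^{-t}$.
\end{proposition}

\subsection{Main result in the classical regime}

In this section we work under the effective rank condition
\begin{equation}\label{EqCond}
\max(d,r_d)\le cn,\qquad r_d=\frac{\tr_{>d}(\Sigma)}{\lambda_d}.
\end{equation}
It is slightly weaker than the condition in \cite[Theorem 1]{HW}, which has $\lambda_{d+1}$ in the denominator and implies $b_d\le2\lambda_{d+1}$. The function
\[
\Phi_d(y)=\frac1n\sum_{k>d}\frac{\lambda_k}{\lambda_d-\lambda_k+y\lambda_d},\qquad y>0,
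\]
is positive, continuous and decreasing. It therefore has a unique fixed point $y_d>0$, which depends only on $n$, $d$ and the eigenvalues. Since $r_d/(1+y)\le n\Phi_d(y)\le r_d/y$, we have
\begin{equation}\label{EqyBounds}
\frac{r_d}{2n}\le y_d\le\sqrt{\frac{r_d}{n}}\qquad\text{whenever } r_d\le n.
\end{equation}

The function $\Phi_d$ appears in the eigenvalue deviation inequality of Rei\ss{} and Wahl \cite[Theorem 2.15]{RW}, restated in \cite[Lemma 2]{HW}. That inequality gives $\hat\lambda_d\le(1+y)\lambda_d$ with probability at least $1-e^{1-cny^2}$ for $Cy_d\le y\le1$. Thus $y_d$ controls the relative upward bias of $\hat\lambda_d$. Our first main result shows that the same number determines the cost of misspecification.

\begin{thm}\label{ThmClassical}
\textup{(i)} Under Assumption \ref{SubGauss}, there are $c,C>0$ depending only on $L$ with the following property. If \eqref{EqCond} holds and $1\le t\le cn$, then
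\[
\|\hat f_d-f\|_{L^2}^2\le C\Big(b_d\|f\|^2+\sigma^2\frac{d+t}{n}+\sigma^2y_d^2\Big)
\]
with probability at least $1-Ce^{-t}$.

\textup{(ii)} There are absolute constants $L_0,c>0$ with the following property. Let $\Sigma$ and $\sigma^2$ be arbitrary, and let $n,d$ satisfy \eqref{EqCond}. Then there is a distribution with covariance operator $\Sigma$, satisfying \eqref{EqModel} with $f=0$ and Assumption \ref{SubGauss} with $L=L_0$, such that
\[
\|\hat f_d-f\|_{L^2}^2\ge c\,\sigma^2\Big(\frac dn+y_d^2\Big)
\]
with probability at least $9/10$. On the same event, this lower bound also holds for every $\hat f_{d'}$ with $d'\ge d$ and $\max(d',r_{d'})\le cn$.
\end{thm}

In this regime, PCR thus has the oracle's estimation error for all sub-Gaussian distributions precisely when $ny_d^2$ is at most of order $d$. We give three examples.

\begin{example}[Isotropic covariates]
Let $\Sigma=I_p$ with $2\le p\le cn$. Then $y_d^2=(p-d)/n$, and so $d/n+y_d^2=p/n$ for every $d$. In the worst case, PCR with one component has the same order of error as least squares with all $p$ variables. For $f=0$ and $d=1$, the oracle and the split estimator have error of order at most $\sigma^2/n$. By the last claim of the theorem, no data-driven choice of $d\in\{1,\dots,p-1\}$ avoids this loss.
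\end{example}

\begin{example}[Spiked covariance]
Suppose that $\lambda_d\ge2$ and that the remaining spectrum consists of $p$ eigenvalues equal to one. Condition \eqref{EqCond} asks for $d\le cn$ and $\lambda_d\ge p/(cn)$. In this range $y_d\asymp p/(n\lambda_d)$, so the worst-case error caused by the residual has order
\[
\sigma^2\Big(\frac dn+\frac{p^2}{n^2\lambda_d^2}\Big).
\]
The oracle order is retained only if $\lambda_d$ is at least of order $p/\sqrt{nd}$.
\end{example}

\begin{example}[Polynomial and exponential decay]
If $\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$, or $\lambda_k\asymp e^{-\alpha k}$ with $\alpha>0$, then $r_d\le Cd$. Hence $y_d^2\le Cd/n$ and $b_d\le C\lambda_{d+1}$ for $d\le cn$. Under Assumption~\ref{SubGauss}, the rates $n^{-\alpha/(\alpha+1)}$ and $\log(n)/n$ obtained in \cite{HW} therefore remain valid in probability without a correct model.
\end{example}

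\begin{remark}
Part (ii) is a worst-case statement, and its distribution may depend on $n$ and $d$. When $y_d^2$ dominates, this distribution is a mixture of two noiseless linear models with opposite slopes. Its Karhunen-Lo\`eve coefficients are bounded and uncorrelated, but dependent. We do not know whether the term $y_d^2$ can be attained with Gaussian covariates.
\end{remark}

\subsection{Main result in the high-dimensional regime}

We now fix $\Sigma$ and let $n$ grow. Our second main result shows that PCR loses consistency as soon as $\max(d_n,r_{d_n})$ fails to be negligible compared with $n$.

\begin{thm}\label{ThmHigh}
Let $\Sigma$ have infinite rank, and let $(d_n)$ be nondecreasing with $d_n\le n$ and $d_n\to\infty$. Let $\mathcal P(\Sigma)$ be the set of distributions with covariance operator $\Sigma$ that satisfy \eqref{EqModel} and Assumption \ref{SubGauss} for some $L$. Consider the condition
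\begin{equation}\label{EqCondAsy}
\frac1n\max\Big(d_n,\frac{\tr_{>d_n}(\Sigma)}{\lambda_{d_n}}\Big)\to0.
\end{equation}

\textup{(i)} If \eqref{EqCondAsy} holds, then $\|\hat f_{d_n}-f\|_{L^2}\to0$ almost surely for every distribution in $\mathcal P(\Sigma)$.

\textup{(ii)} If \eqref{EqCondAsy} fails, then there are $\gamma>0$ and a single distribution in $\mathcal P(\Sigma)$, with $f=0$ and with $X$ and $Y$ bounded, such that
\[
\limsup_{n\to\infty}\PP\big(\|\hat f_{d_n}-f\|_{L^2}\ge\gamma\big)=1.
\]
\end{thm}

\begin{corollary}\label{CorNoRule}
For every nondecreasing sequence $d_n\to\infty$ with $d_n\le n$, there is a distribution with bounded $X$ and $Y$, satisfying \eqref{EqModel} and Assumption \ref{SubGauss}, for which $\|\hat f_{d_n}-f\|_{L^2}$ does not converge to zero in probability.
\end{corollary}

This applies however slowly $d_n$ grows. By Proposition \ref{PropOracle}, the oracle and the split estimator are consistent for the same distribution whenever $d_n/n\to0$.

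\begin{example}[Benign spectra]
Let $\lambda_k=k^{-1}\log^{-\alpha}(k+1)$ with $\alpha>1$. In the well-specified model with independent sub-Gaussian Karhunen-Lo\`eve coefficients, even the interpolating choice $d_n=n$ is consistent (see Bartlett et al.~\cite{BLLT} and \cite[Theorem 2]{HW}). Here $r_d\asymp d\log(d+1)$. For sequences as in Theorem \ref{ThmHigh}, PCR is therefore consistent on all of $\mathcal P(\Sigma)$ if and only if $d_n=o(n/\log n)$.
\end{example}

\section{Main tools}\label{SecTools}

We first recall concentration and change of norm inequalities. We then prove two bounds for empirical eigenvectors and construct distributions with a large eigenvalue bias. Throughout, $\Delta=\hat\Sigma-\Sigma$.

\subsection{Concentration and change of norm}

Our main external input is Theorem 9 of Koltchinskii and Lounici \cite{KL}, which we use in the following form. Let $Z$ be a centered random vector in a separable Hilbert space such that $\|\langle g,Z\rangle\|_{\psi_2}\le L\,\E^{1/2}\langle g,Z\rangle^2$ for all $g$. Suppose that its covariance operator $\Gamma$ satisfies $\|\Gamma\|_\infty\le\alpha$ and $\tr(\Gamma)\le\tau$. Then, for $t\ge1$, the empirical covariance operator $\hat\Gamma$ of $N$ independent copies satisfies
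\begin{equation}\label{EqKL}
\|\hat\Gamma-\Gamma\|_\infty\le C\Big(\sqrt{\frac{\alpha(\tau+\alpha t)}{N}}+\frac{\tau+\alpha t}{N}\Big)
\end{equation}
with probability at least $1-e^{-t}$, where $C$ depends only on $L$.

\begin{lemma}\label{LemConc}
Let Assumption \ref{SubGauss} hold. Let $A,B$ be bounded self-adjoint operators with $\|A\Sigma A\|_\infty\le1$ and $\|B\Sigma B\|_\infty\le1$. For $t\ge1$, put $s=\tr(A\Sigma A)+\tr(B\Sigma B)+t$. Then
\[
\max\Big(\|A\Delta A\|_\infty,\|A\Delta B\|_\infty,\|B\Delta B\|_\infty,\frac{\|A\xi\|}{\sigma}\Big)\le C\Big(\sqrt{\frac sn}+\frac sn\Big)
\]
with probability at least $1-e^{-t}$, where $C$ depends only on $L$.
\end{lemma}

\begin{proof}
Since $\epsilon$ and $X$ are uncorrelated, the vector $Z=(\epsilon/\sigma,AX,BX)$ is sub-Gaussian with constant $\sqrt2L$. Its covariance operator has norm at most $2$ and trace at most $s$. The four quantities are norms of blocks of $\hat\Gamma-\Gamma$, so \eqref{EqKL} applies.
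\end{proof}

When only $A$ is specified, we take $B=0$. The next lemma is the change of norm argument of \cite[Section 3.2]{HW}, which involves the design only.

\begin{lemma}\label{LemNorm}
Under Assumption \ref{SubGauss}, there are $c_1,C>0$ depending only on $L$ such that, for $d\le c_1n$,
\[
\hat\lambda_d\ge\lambda_d/2\qquad\text{and}\qquad\|\hat P_{>d}f\|_{L^2}^2\le Cb_d\|f\|^2
\]
with probability at least $1-2e^{-c_1n}$. If also $r_d\le c_1n$, then on the same event
\begin{equation}\label{EqNormEquiv}
\|g\|_n^2/3\le\|g\|_{L^2}^2\le3\|g\|_n^2\qquad\text{for all }g\in\hat U_d.
\end{equation}
\end{lemma}

\begin{proof}
Choose $c_1$ such that the bound in Lemma \ref{LemConc} is at most $1/2$ for $s\le4c_1n$, and let $t=c_1n$. The choice $A=\sum_{k\le d}\lambda_k^{-1/2}P_k$ and the min-max principle give $\hat\lambda_d\ge\lambda_d/2$.

Next, let $\mu=\tr_{>d}(\Sigma)/(2c_1n)$ and $A=(\Sigma+\mu)^{-1/2}$. Then $\tr(A\Sigma A)\le d+2c_1n$, and Lemma \ref{LemConc} gives
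\begin{equation}\label{EqChange}
\big|\|h\|_n^2-\|h\|_{L^2}^2\big|\le\big(\|h\|_{L^2}^2+\mu\|h\|^2\big)/2\qquad\text{for all }h\in\HH.
\end{equation}
It follows that $\hat\lambda_{d+1}\le(3\lambda_{d+1}+\mu)/2$ and $\|\hat P_{>d}f\|_{L^2}^2\le(2\hat\lambda_{d+1}+\mu)\|f\|^2$. Finally, $r_d\le c_1n$ implies $\mu\le\hat\lambda_d$. Then $\mu\|g\|^2\le\|g\|_n^2$ on $\hat U_d$, and \eqref{EqChange} yields \eqref{EqNormEquiv}.
\end{proof}

\subsection{Bounds for empirical eigenvectors}

The following lemma bounds the correlation between the residuals and the leading empirical components. We sort the eigenvalues by their dyadic distance from $\lambda_d$ and apply the argument of Davis and Kahan \cite{DK} at each scale. The resulting inequality is closed in a weighted norm, in the spirit of the relative perturbation bounds in \cite{RW,JW}.

\begin{lemma}\label{LemNoise}
Under Assumption \ref{SubGauss}, there are $c,C>0$ depending only on $L$ such that, if \eqref{EqCond} holds and $1\le t\le cn$, then $\hat\lambda_d>0$ and
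\[
\|W\xi\|\le C\sigma\Big(y_d+\sqrt{\frac{d+t}{n}}\Big)
\]
with probability at least $1-Ce^{-t}$.
\end{lemma}

\begin{proof}
The claim is invariant under rescaling of $X$, so let $\lambda_d=1$. Put $\delta=y_d+\sqrt{(d+t)/n}$ and $a_i=2^i\kappa\delta$ for $i\ge0$. The constant $\kappa\ge1$ will be chosen depending only on $L$, and the constants $C$ in this proof do not depend on $\kappa$. By \eqref{EqyBounds}, we can afterwards take $c$ so small that $a_0\le1/2$.

\emph{Step 1: the decomposition.} Define
\[
J_0=\{k:\lambda_k>1-a_0\},\qquad J_i=\{k:a_{i-1}\le1-\lambda_k<a_i\},\quad i\ge1.
\]
These sets partition the indices, and only finitely many are nonempty. Below, $i$ ranges over the nonempty ones. Put $Q_i=\sum_{k\in J_i}P_k$ and $p_i=\sum_{k\in J_i,\,k>d}\lambda_k$. For $k\in J_i$ we have $1-\lambda_k+y_d\le2a_i$. Therefore
\begin{equation}\label{EqSump}
\sum_{i\ge0}\frac{p_i}{a_i}\le2n\Phi_d(y_d)\le2n\delta.
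\end{equation}
In particular, $|J_0|\le d+2p_0\le5\kappa n\delta^2$. The operator
\[
D=\Sigma^{1/2}Q_0+\sum_{i\ge1}2^{i/2}Q_i
\]
is bounded and has a bounded inverse. It satisfies $\|D^{-1}\Sigma D^{-1}\|_\infty\le1$ and, by \eqref{EqSump},
\[
\tr(D^{-1}\Sigma D^{-1})=|J_0|+a_0\sum_{i\ge1}\frac{p_i}{a_i}\le7\kappa n\delta^2.
\]

\emph{Step 2: the random bounds.} For $i\ge1$, apply Lemma \ref{LemConc} with $A=Q_i$, $B=D^{-1}$ and $t+i$ in place of $t$. Then $s\le p_i+9i\kappa n\delta^2$. This is at most $10n$, because $p_i\le r_d\le n$ and $i\kappa\delta\le a_{i-1}\le1$. By the union bound, with probability at least $1-e^{-t}$,
\begin{equation}\label{EqBlocks}
\|Q_i\Delta D^{-1}\|_\infty\le C\rho_i\quad\text{and}\quad\|Q_i\xi\|\le C\sigma\rho_i\qquad\text{for all }i\ge1,
\end{equation}
where $\rho_i^2=p_i/n+i\kappa\delta^2$. By \eqref{EqSump},
\begin{equation}\label{EqSumrho}
\sum_{i\ge1}\frac{\rho_i^2}{a_i}\le2\delta+\delta\sum_{i\ge1}i2^{-i}\le4\delta.
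\end{equation}
Apply Lemma \ref{LemConc} twice more, with $A=\sum_{k\le d}\lambda_k^{-1/2}P_k$ and with $A=D^{-1}Q_0$, and use \eqref{EqNormEquiv}. With probability at least $1-4e^{-t}$, we obtain
\begin{equation}\label{EqHead}
\hat\lambda_d\ge1-C\delta,\qquad\|D^{-1}Q_0\xi\|\le C\sigma\sqrt\kappa\,\delta,\qquad\|\Sigma^{1/2}W\|_\infty^2\le3.
\end{equation}
For $\kappa$ large enough, the first bound gives $\hat\lambda_d\ge1-a_0/2$. From now on, assume \eqref{EqBlocks} and \eqref{EqHead}.

\emph{Step 3: localization.} Let $\omega=\|DW\|_\infty<\infty$. Since $W$ commutes with $\hat\Sigma$ and $Q_i$ commutes with $\Sigma$,
\[
Q_iW\hat\Sigma-\Sigma Q_iW=Q_i\Delta W.
\]
The identity $Q_iW=Q_iW\hat\Sigma W^2$ gives $\|Q_iW\hat\Sigma\|_\infty\ge\hat\lambda_d\|Q_iW\|_\infty$. For $i\ge1$, we also have $\|\Sigma Q_iW\|_\infty\le(1-a_{i-1})\|Q_iW\|_\infty$ and $\hat\lambda_d-(1-a_{i-1})\ge a_i/4$. Hence
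\begin{equation}\label{EqLocal}
\|Q_iW\|_\infty\le\frac4{a_i}\|Q_i\Delta D^{-1}\|_\infty\,\omega\le C\omega\frac{\rho_i}{a_i}.
\end{equation}
Inserting this into the definition of $\omega$ and using \eqref{EqSumrho}, we find
\[
\omega^2\le3+\sum_{i\ge1}2^i\|Q_iW\|_\infty^2\le3+\frac{C\omega^2}{a_0}\sum_{i\ge1}\frac{\rho_i^2}{a_i}\le3+\frac{C\omega^2}{\kappa}.
\]
For $\kappa$ large enough, this yields $\omega^2\le6$.

\emph{Step 4: conclusion.} By \eqref{EqBlocks}--\eqref{EqLocal},
\begin{align*}
\|W\xi\|&\le\|WD\|_\infty\|D^{-1}Q_0\xi\|+\sum_{i\ge1}\|WQ_i\|_\infty\|Q_i\xi\|\\
&\le C\sigma\sqrt\kappa\,\delta+C\sigma\sum_{i\ge1}\frac{\rho_i^2}{a_i}\le C\sigma\sqrt\kappa\,\delta.\qedhere
\end{align*}
\end{proof}

The next lemma is deterministic. In the proof of Theorem \ref{ThmHigh}, it shows that retained components with small eigenvalues cannot cancel the error created by a large one.

\begin{lemma}\label{LemDet}
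Let $K=K_0+Z\Lambda Z^T$, where $K_0\in\R^{n\times n}$ is positive semidefinite, $Z\in\R^{n\times m}$ and $\Lambda\succeq I_m$. Let $Q$ be the orthogonal projection onto $d$ leading eigenvectors of $K_0$, and put $Q^\perp=I-Q$. Suppose that, for some $\gamma\le1/2$,
\[
Z^TQ^\perp Z\succeq(1-\gamma)I_m\qquad\text{and}\qquad\|QZ\|_2\le\gamma.
\]
Let $v_1,\dots,v_d$ be orthonormal eigenvectors for the $d$ largest eigenvalues $\mu_1\ge\dots\ge\mu_d$ of $K$, and suppose that $\mu_d>0$. Then the vectors $h_l=\mu_l^{-1}\Lambda Z^Tv_l$ satisfy
\[
\sum_{l\le d}\|h_l\|^2\le2m\qquad\text{and}\qquad\sum_{l\le d}(1-\mu_l)_+\|h_l\|^2\le4m\gamma.
\]
\end{lemma}

\begin{proof}
The eigenvalue equation reads $T_lv_l=Zh_l$ with $T_l=I-K_0/\mu_l$. The matrix $T_l$ commutes with $Q^\perp$. Since $K\succeq K_0$, its spectrum on the range of $Q^\perp$ lies in $[0,1]$. Hence $T_l^2\preceq T_l$ on this range, which gives
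\begin{equation}\label{EqContr}
\|Q^\perp Zh_l\|^2\le\langle v_l,Q^\perp Zh_l\rangle.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the range of $Q^\perp Z$. By \eqref{EqContr}, $\|Q^\perp Zh_l\|\le\|\Pi v_l\|$. Thus $(1-\gamma)\sum_l\|h_l\|^2\le\tr(\Pi)\le m$, which proves the first claim.

Moreover, $\langle v_l,Zh_l\rangle=\mu_l\langle h_l,\Lambda^{-1}h_l\rangle\le\mu_l\|h_l\|^2$. Together with \eqref{EqContr}, this gives
\[
(1-\gamma-\mu_l)\|h_l\|^2\le-\langle v_l,QZh_l\rangle\le\|Z^TQv_l\|\,\|h_l\|.
\]
By the Cauchy-Schwarz inequality, the second sum is therefore at most $2m\gamma+\sqrt{2m}\,\|QZ\|_2\le4m\gamma$.
\end{proof}

\subsection{Distributions with a large eigenvalue bias}\label{SecFamily}

Fix $\Sigma$, $\sigma$ and a number $q\in(0,1/8]$. Let $G$ take the values $1,2,3$ with probabilities $2q$, $1/2$, $1/2-2q$. Let $\zeta_0,\zeta_1,\dots$ be Rademacher signs, independent of each other and of $G$.

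A \emph{configuration} is a collection of disjoint intervals of eigenvalue indices, called \emph{blocks}. The smallest element of a block is its \emph{leader}. Given a configuration, we put
\[
Y=\epsilon=\sigma(2q)^{-1/2}\zeta_0\one_{\{G=1\}},\qquad X=\sum_{k\ge1}\lambda_k^{1/2}\eta_ku_k,\qquad\eta_k=\zeta_ks_k,
\]
where the amplitudes $s_k$ are defined as follows.
\begin{itemize}
\item If $k$ is a leader, then $s_k=(2q)^{-1/2}\one_{\{G=1\}}$.
\item If $k$ lies in a block with leader $j<k$, then
\[
s_k=q^{-1/4}\one_{\{G=1,\,\zeta_j=\zeta_0\}}+(2-2\sqrt q)^{1/2}\one_{\{G=2\}}.
\]
\item If $k$ lies in no block, then $s_k=(1/2-2q)^{-1/2}\one_{\{G=3\}}$.
\end{itemize}

In each case, $\E s_k^2=1$, $s_k\le q^{-1/2}$, and $s_k$ is a function of $G,\zeta_0,\dots,\zeta_{k-1}$. Hence $\epsilon/\sigma,\eta_1,\eta_2,\dots$ are bounded martingale differences with unit variance. It follows that $X$ has covariance operator $\Sigma$, that $\|X\|^2\le\tr(\Sigma)/q$, and that \eqref{EqModel} holds with $f=0$. By the Azuma-Hoeffding inequality, Assumption \ref{SubGauss} holds with a constant depending only on $q$.

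We add an index $i$ for the $i$th observation. For a leader $j$, put
\[
I_\pm=\{i\le n:G_i=1,\ \zeta_{ji}=\pm\zeta_{0i}\},\qquad N_\pm=|I_\pm|.
\]
By construction,
\begin{equation}\label{EqResidual}
\epsilon_i/\sigma=\eta_{ji}-2\eta_{ji}\one_{\{i\in I_-\}}.
\end{equation}

The amplitudes are chosen so that the leader's row of $\hat\Sigma$ fluctuates much more than the other rows of its block. This separates one empirical eigenvalue from the rest of the block, even if $\Sigma$ has no gap. We locate this eigenvalue with the secular equation familiar from spiked models (see, e.g., Nadler \cite{Nadler}).

\begin{lemma}\label{LemOutlier}
There are absolute constants $q,c_0\in(0,1/8]$ and $\beta,C\ge1$, with $3\beta c_0\le1$, for which the following is true. Suppose that $\{k:k\ge j\}$ is a block, that $\lambda_j=1$, and that $y=y_j\le c_0$. Then, with probability at least $1-C/(ny^2)$,
\begin{enumerate}
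\item[\textup{(a)}] $|N_\pm/(qn)-1|\le y$;
\item[\textup{(b)}] $\hat\lambda_{j+1}\le1+\beta y$;
\item[\textup{(c)}] the largest eigenvalue $\tilde\lambda$ of $P_{\ge j}\hat\Sigma P_{\ge j}$ exceeds $1+3\beta y$, and its unit eigenvector $\tilde u$ satisfies $\langle\tilde u,u_j\rangle^2\ge1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $ny^2\ge1$. Let $N_2$ be the number of indices with $G_i=2$. By Chebyshev's inequality, outside an event of probability $3/(qny^2)$, each of $N_+,N_-,N_2$ lies within a factor $1\pm y$ of its mean. This gives (a). We condition on $(G_i,\zeta_{0i},\zeta_{ji})_{i\le n}$ and assume these bounds.

With respect to $u_j$ and the range of $P_{>j}$, write
\[
P_{\ge j}\hat\Sigma P_{\ge j}=\begin{pmatrix}a&b^*\\ b&\hat T\end{pmatrix},\qquad a=\frac{N_++N_-}{2qn}\in[1-y,1+y].
\]
Let $T$ be the restriction of $\Sigma$ to the range of $P_{>j}$. For $\beta\ge1$, put $R=1+\beta y-T$ and $\Gamma=R^{-1/2}TR^{-1/2}$. Then $R\succeq\beta y$. Since $\Phi_j(y)/\beta\le\Phi_j(\beta y)\le\Phi_j(y)=y$, we have
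\begin{equation}\label{EqGamma}
\|\Gamma\|_\infty\le\frac1{\beta y},\qquad\frac{ny}{\beta}\le\tr(\Gamma)\le ny.
\end{equation}

\emph{Step 1: the operator $\hat T$.} We have $\hat T=\pi_+\hat T_++\pi_2\hat T_2$, where
\[
\pi_+=q^{-1/2}N_+/n,\qquad\pi_2=(2-2\sqrt q)N_2/n,
\]
and $\hat T_+,\hat T_2$ are empirical covariance operators of $N_+$ and $N_2$ independent copies of $\sum_{k>j}\lambda_k^{1/2}\zeta_ku_k$. This vector is sub-Gaussian with a constant that does not depend on $q$. The bounds on the counts give
\[
\pi_+\le2\sqrt q,\quad\pi_2\le2,\quad|\pi_++\pi_2-1|\le y,\quad N_+\ge qn/2,\quad N_2\ge n/4.
\]
Apply \eqref{EqKL} to both samples, multiplied by $R^{-1/2}$, with $\alpha=1/(\beta y)$, $\tau=ny$ and $t=ny^2$. Since $\tau+\alpha t\le2ny$, we get, with probability at least $1-2e^{-ny^2}$,
\begin{align*}
\|R^{-1/2}(\hat T-T)R^{-1/2}\|_\infty
&\le C\sqrt q\Big(\frac1{\sqrt{\beta q}}+\frac yq\Big)+C\Big(\frac1{\sqrt\beta}+y\Big)+\frac1\beta\\
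&\le C_0\Big(\frac1{\sqrt\beta}+\frac y{\sqrt q}\Big).
\end{align*}
Here $C_0\ge1$ depends neither on $q$ nor on $\beta$. We now fix
\[
\beta=16C_0^2,\qquad q=(200\beta^2)^{-2},\qquad c_0=\sqrt q/(4C_0).
\]
The last bound is then at most $1/2$, so that
\begin{equation}\label{EqSandwich}
R/2\preceq1+\beta y-\hat T\preceq3R/2.
\end{equation}
In particular $\|\hat T\|_\infty\le1+\beta y$, and (b) follows from the min-max principle.

\emph{Step 2: the vector $b$.} Its coordinates are
\[
\langle b,u_k\rangle=\frac{\lambda_k^{1/2}}{\sqrt2\,q^{3/4}n}\sum_{i\in I_+}\zeta_{ji}\zeta_{ki},\qquad k>j.
\]
They are conditionally independent, and the variance of $\langle b,u_k\rangle^2$ is at most twice its squared mean. By \eqref{EqGamma}, the variable $\langle b,R^{-1}b\rangle$ has conditional mean
\[
\frac{N_+}{2q^{3/2}n^2}\tr(\Gamma)\ge\frac{y}{4\beta\sqrt q}=50\beta y.
\]
Its variance divided by its squared mean is at most $2\|\Gamma\|_\infty/\tr(\Gamma)\le2/(ny^2)$. With probability at least $1-8/(ny^2)$, we therefore have
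\begin{equation}\label{Eqb}
\langle b,R^{-1}b\rangle\ge25\beta y.
\end{equation}

\emph{Step 3: the largest eigenvalue.} Let $z=1+3\beta y$. By \eqref{EqSandwich} and $R\succeq\beta y$, we have $R/2\preceq z-\hat T\preceq4R$. Hence \eqref{Eqb} gives
\[
z-a-\langle b,(z-\hat T)^{-1}b\rangle\le4\beta y-\frac{25}{4}\beta y<0.
\]
The left-hand side is a Schur complement of $z-P_{\ge j}\hat\Sigma P_{\ge j}$, so $\tilde\lambda>z$. The corresponding eigenvector is proportional to $u_j+(\tilde\lambda-\hat T)^{-1}b$, and $\tilde\lambda-a=\langle b,(\tilde\lambda-\hat T)^{-1}b\rangle$. Consequently,
\[
\|(\tilde\lambda-\hat T)^{-1}b\|^2\le\frac{\tilde\lambda-a}{\tilde\lambda-\|\hat T\|_\infty}\le\frac{\tilde\lambda-1+\beta y}{\tilde\lambda-1-\beta y}\le2.
\]
This proves (c).
\end{proof}

From now on, $q$ is the constant of Lemma \ref{LemOutlier}. All distributions of this section then satisfy Assumption \ref{SubGauss} with an absolute constant $L_0$. We take $L_0$ large enough to cover Gaussian distributions as well.

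\section{Proofs}\label{SecProofs}

\subsection{Proof of Proposition \ref{PropOracle}}

Let $U$ be a fixed subspace of dimension $d$ with orthogonal projection $P_U$. Let $g_0\in U$ and $h=f-g_0$. The normal equations give
\[
\|\hat f_U-g_0\|_n^2\le\|h\|_n\|\hat f_U-g_0\|_n+\langle\hat f_U-g_0,\xi\rangle.
\]
Apply Lemma \ref{LemConc} with $A=(P_U\Sigma P_U)^{-1/2}$ on $U$, extended by zero, and with $B=(h\otimes h)/(\|h\|\|h\|_{L^2})$, or $B=0$ if $h=0$. Here $s\le d+1+t$. For $c$ small enough, we get with probability at least $1-e^{-t}$ that $\|h\|_n^2\le2\|h\|_{L^2}^2$ and, for all $g\in U$,
\[
\|g\|_{L^2}^2\le2\|g\|_n^2,\qquad|\langle g,\xi\rangle|\le C\sigma\sqrt{\frac{d+t}{n}}\,\|g\|_{L^2}.
\]
Combining these bounds yields
\[
\|\hat f_U-f\|_{L^2}^2\le C\Big(\|f-g_0\|_{L^2}^2+\sigma^2\frac{d+t}{n}\Big).
\]
For the oracle, take $g_0=P_{\le d}f$. For the split estimator, condition on the first half of the sample and let $g_0$ be the orthogonal projection of $f$ onto its $d$ leading eigenvectors. Lemma \ref{LemNorm}, applied to that half, bounds $\|f-g_0\|_{L^2}^2$ by $Cb_d\|f\|^2$.\qed

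\subsection{Proof of Theorem \ref{ThmClassical}}

By \eqref{EqDec} and Lemma \ref{LemNorm},
\[
\|\hat f_d-f\|_{L^2}^2\le2\|\hat P_{>d}f\|_{L^2}^2+6\|W^2\xi\|_n^2\le Cb_d\|f\|^2+6\|W\xi\|^2
\]
with probability at least $1-2e^{-c_1n}$. Part (i) now follows from Lemma \ref{LemNoise}.

For part (ii), rescale so that $\lambda_d=1$. It suffices to find a distribution with $f=0$ such that
\begin{equation}\label{EqInSample}
\|\hat f_d\|_n^2\ge c\sigma^2(d/n+y_d^2)
\end{equation}
with probability at least $19/20$. Indeed, let $d^*$ be the largest index satisfying \eqref{EqCond}. This condition forces $n\ge1/c$. For $c$ small enough, Lemma \ref{LemNorm} therefore gives \eqref{EqNormEquiv} on $\hat U_{d^*}$ with probability at least $19/20$. Moreover, $\|\hat f_{d'}\|_n$ is nondecreasing in $d'$, since the fitted values are projections of the responses onto nested subspaces. Both claims of part (ii) thus follow from \eqref{EqInSample}.

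Let $C_2=20C$, with $C$ the constant of Lemma \ref{LemOutlier}. Suppose first that $ny_d^2\le C_2d$. Take $X$ and $\epsilon$ Gaussian and independent. Then $n\|\hat f_d\|_n^2/\sigma^2$ has the $\chi_d^2$ distribution. Since $\PP(\chi_d^2\le xd)\le(ex)^{d/2}$ for $0<x<1$, we obtain \eqref{EqInSample}.

Suppose now that $ny_d^2>C_2d$. Take the distribution of Section \ref{SecFamily} with the single block $\{k:k\ge d\}$. By \eqref{EqyBounds}, $y=y_d\le c_0$ if $c\le c_0^2$. Hence the conclusions of Lemma \ref{LemOutlier}, with $j=d$, hold with probability at least $19/20$.

The coordinates $k<d$ vanish unless $G=3$, and the coordinates $k\ge d$ vanish if $G=3$. Thus $P_{<d}\hat\Sigma P_{\ge d}=0$, and $\tilde u$ is an eigenvector of $\hat\Sigma$. It belongs to $\hat U_d$, because $\tilde\lambda>\hat\lambda_{d+1}$.

For $i\in I_-$, we have $X_i=\eta_{di}u_d$. Therefore \eqref{EqResidual} gives
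\[
\frac\xi\sigma=\hat\Sigma u_d-\frac2n\sum_{i\in I_-}\eta_{di}^2u_d=(\hat\Sigma-\theta)u_d,\qquad\theta=\frac{N_-}{qn}\le1+y.
\]
The function $x\mapsto(x-\theta)^2/x$ increases for $x\ge\theta$, and $\tilde\lambda>1+3\beta y$ with $3\beta y\le1$. We conclude that
\[
\|\hat f_d\|_n^2=\|W\xi\|^2\ge\frac{\langle\tilde u,\xi\rangle^2}{\tilde\lambda}
=\sigma^2\frac{(\tilde\lambda-\theta)^2}{\tilde\lambda}\langle\tilde u,u_d\rangle^2
\ge\sigma^2\frac{(2\beta y)^2}{6}.
\]
Since $y^2\ge d/n$ in this case, \eqref{EqInSample} follows.\qed

\subsection{Proof of Theorem \ref{ThmHigh}}

If \eqref{EqCondAsy} holds, then $b_{d_n}\to0$, and $y_{d_n}\to0$ by \eqref{EqyBounds}. Part (i) follows from Theorem \ref{ThmClassical}(i) with $t=\sqrt n$ and the Borel-Cantelli lemma. For part (ii), we distinguish two cases.

\medskip
\emph{Case 1: $d_n/n\not\to0$.} Here the mechanism is that of \cite{Shamir}. Choose $\delta\in(0,1/2]$ such that $d_n\ge2\delta n$ for infinitely many $n$. Let $V$ be a Bernoulli variable with mean $\delta$, independent of the signs $\zeta_k$. Define $X=\sum_k\lambda_k^{1/2}\eta_ku_k$ and $Y$ by
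\[
\eta_1=\zeta_1,\qquad\eta_k=\delta^{-1/2}V\zeta_k\quad(k\ge2),\qquad Y=\epsilon=\zeta_1(1-V/\delta).
\]
This distribution is bounded, belongs to $\mathcal P(\Sigma)$, and has $f=0$.

The rank of $\hat\Sigma$ is at most $1+\sum_iV_i$. Along the chosen sample sizes, with probability tending to one, this is at most $d_n$ and some $V_i$ equals zero. Then $\hat f_{d_n}$ minimizes the least squares criterion over all of $\HH$.

The vectors $P_{>1}X_i$ with $V_i=1$ are almost surely linearly independent, since $\Sigma$ has infinite rank. We can thus fit all observations exactly: the first coefficient $\lambda_1^{-1/2}$ fits those with $V_i=0$, and the other coefficients fit the rest. Hence $\hat f_{d_n}$ interpolates. Any observation with $V_i=0$ now gives $\lambda_1^{1/2}\langle\hat f_{d_n},u_1\rangle=1$, and so $\|\hat f_{d_n}\|_{L^2}\ge1$.

\medskip
\emph{Case 2: $d_n/n\to0$ and $r_{d_n}/n\not\to0$.} Choose $0<\delta\le c_0^2$ such that $r_{d_{n'}}\ge\delta n'$ for infinitely many $n'$. For each such $n'$, put $j=d_{n'}$ and $n=\lceil r_j/\delta\rceil$. Then $n\ge n'$ and $\delta/2\le r_j/n\le\delta$. By the monotonicity of $(d_n)$ and \eqref{EqyBounds}, we obtain a sequence of pairs $(j,n)$, with both entries tending to infinity, such that
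\begin{equation}\label{EqPairs}
j\le d_n\qquad\text{and}\qquad\delta/4\le y_j\le c_0.
\end{equation}
Here $y_j$ is computed at sample size $n$. We use the distributions of Section \ref{SecFamily} with $\sigma=1$ and add blocks one at a time. The following lemma is proved in Section \ref{SecStage}.

\begin{lemma}\label{LemStage}
Fix finitely many finite blocks. For each sufficiently large pair $(j,n)$ in the above sequence, consider the configuration consisting of these blocks and $\{k:k\ge j\}$. With probability tending to one along the sequence, $\hat\lambda_{d_n}>0$ and, for every choice of the empirical eigenvectors,
\[
\lambda_j^{1/2}\langle\hat f_{d_n},u_j\rangle>\delta/300.
\]
\end{lemma}

To pass to a single distribution, we express this coefficient through the Gram matrix. Put
\[
\bz_k=n^{-1/2}(\eta_{ki})_{i\le n},\qquad\be=n^{-1/2}(\epsilon_i)_{i\le n},\qquad K=\sum_{k\ge1}\lambda_k\bz_k\bz_k^T.
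\]
Let $d=d_n$ and suppose that $\hat\lambda_d>0$. The vectors $\hat v_l=(n\hat\lambda_l)^{-1/2}(\langle\hat u_l,X_i\rangle)_{i\le n}$, $l\le d$, are orthonormal eigenvectors for the $d$ largest eigenvalues $\hat\lambda_l$ of $K$. By \eqref{EqDec},
\begin{equation}\label{EqCoefficient}
\lambda_j^{1/2}\langle\hat f_d,u_j\rangle=\lambda_j\sum_{l\le d}\hat\lambda_l^{-1}\langle\bz_j,\hat v_l\rangle\langle\hat v_l,\be\rangle.
\end{equation}

For fixed $\bz_j$ and $\be$, call a positive semidefinite matrix \emph{good} if its $d$th eigenvalue is positive and the right-hand side of \eqref{EqCoefficient} exceeds $\delta/300$ for every choice of its leading eigenvectors. The good matrices form a relatively open set. Indeed, eigenvalues are continuous, and along a convergent sequence of matrices, any choice of leading eigenvectors has a subsequence converging to leading eigenvectors of the limit.

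Suppose that $\nu-1$ finite blocks have been constructed. By Lemma \ref{LemStage}, there is a pair $(j_\nu,n_\nu)$, with $j_\nu$ beyond these blocks and $n_\nu\ge\nu$, such that $K$ is good with probability greater than $1-1/\nu$ once the block $\{k:k\ge j_\nu\}$ is added. By openness, there is $\gamma_\nu>0$ such that, with probability at least $1-1/\nu$, all positive semidefinite matrices within operator distance $\gamma_\nu$ of $K$ are good. Choose $p_\nu>j_\nu$ with $2\tr_{>p_\nu}(\Sigma)/q\le\gamma_\nu$, and let the $\nu$th block be $\{j_\nu,\dots,p_\nu\}$.

Consider the configuration formed by all these blocks, and realize all configurations with the same variables $G_i$ and $\zeta_{ki}$. The final configuration has the same $\epsilon$ and the same $\eta_k$, $k\le p_\nu$, as the one used in step $\nu$. Since $\|\bz_k\|^2\le1/q$, the two Gram matrices differ by at most $\gamma_\nu$. The final distribution therefore satisfies
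\[
\PP\big(\|\hat f_{d_{n_\nu}}\|_{L^2}>\delta/300\big)\ge1-1/\nu\qquad\text{for all }\nu\ge1.
\]
It is bounded, belongs to $\mathcal P(\Sigma)$, and has $f=0$.\qed

\subsection{Proof of Lemma \ref{LemStage}}\label{SecStage}

Rescale so that $\lambda_j=1$, and write $d=d_n$ and $y=y_j$. Let $O$ be the union of the fixed blocks, and put $J=O\cup\{j\}$. The size $m=|J|$ is fixed, and the joint law of $(G,\zeta_0,\zeta_j,(\eta_k)_{k\in O})$ does not depend on $j$. All terms $o_\PP(1)$ below are uniform in the choice of eigenvectors.

By Lemma \ref{LemNorm}, $\hat\lambda_d>0$ with probability tending to one. By \eqref{EqPairs}, the same is true for the conclusions of Lemma \ref{LemOutlier}. We work on these events. With $w_l=\hat\lambda_l^{-1}\langle\bz_j,\hat v_l\rangle$, formula \eqref{EqCoefficient} becomes
\begin{equation}\label{Eqw}
\langle\hat f_d,u_j\rangle=\sum_{l\le d}w_l\langle\hat v_l,\be\rangle.
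\end{equation}

\emph{Step 1: small eigenvalues carry no weight.} We apply Lemma \ref{LemDet} with
\[
Z=(\bz_k)_{k\in J},\qquad\Lambda=\operatorname{diag}(\lambda_k)_{k\in J}\succeq I_m,\qquad K_0=\sum_{k\notin J}\lambda_k\bz_k\bz_k^T.
\]
The matrix $K_0$ is a function of the labels $G_i$, the products $\zeta_{0i}\zeta_{ji}$, and the signs $\zeta_{ki}$ with $k\notin J\cup\{0\}$. Hence, for each $k\in J$, the signs $(\zeta_{ki})_{i\le n}$ are independent of the pair formed by $K_0$ and the amplitudes $(s_{ki})_{i\le n}$. Choosing $Q$ as a measurable function of $K_0$, we get
\[
\E\|Q\bz_k\|^2\le\frac{d}{qn}\to0,\qquad k\in J.
\]
By the law of large numbers, $Z^TZ\to I_m$ in probability. The conditions of Lemma \ref{LemDet} therefore hold with $\gamma=o_\PP(1)$. Since $w_l$ is a coordinate of $h_l$, we obtain
\begin{equation}\label{EqSmall}
\sum_{l\le d}w_l^2\le2m,\qquad\sum_{l\le d}(1-\hat\lambda_l)_+w_l^2=o_\PP(1),
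\end{equation}
where the first bound holds with probability tending to one.

\emph{Step 2: the coefficient is a weighted upward bias.} Let $\bz_-$ agree with $\bz_j$ on $I_-$ and vanish elsewhere. By \eqref{EqResidual}, $\be=\bz_j-2\bz_-$. Restrict the vectors $\bz_k$, $k\in O$, to $I_-$ in the same way. Let $\bz_-'$ be $\bz_-$ minus its orthogonal projection onto the span of these restrictions.

By the law of large numbers, the Gram matrix of the restrictions converges to a diagonal matrix with positive entries, and their inner products with $\bz_-$ converge to zero. Thus
\[
\|\bz_--\bz_-'\|=o_\PP(1),\qquad\theta:=2\|\bz_-'\|^2=1+o_\PP(1).
\]
The vector $\bz_-'$ is supported on $I_-$ and is orthogonal to all $\bz_k$ with $k\ne j$. For $k\in O$ this holds by construction, and for $k\notin J$ the vector $\bz_k$ vanishes on $I_-$. Also $\langle\bz_j,\bz_-'\rangle=\theta/2$. Hence $2K\bz_-'=\theta\bz_j$, which gives
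\[
\langle\hat v_l,\bz_j-2\bz_-'\rangle=(\hat\lambda_l-\theta)w_l.
\]
Inserting this into \eqref{Eqw} and using \eqref{EqSmall} and the Cauchy-Schwarz inequality, we arrive at
\begin{equation}\label{EqPositive}
\langle\hat f_d,u_j\rangle=\sum_{l\le d}(\hat\lambda_l-\theta)w_l^2+o_\PP(1)=\sum_{l\le d}(\hat\lambda_l-1)_+w_l^2+o_\PP(1).
\end{equation}

\emph{Step 3: the separated eigenvalue survives the earlier blocks.} The matrix $K'=\sum_{k\ge j}\lambda_k\bz_k\bz_k^T$ has largest eigenvalue $\tilde\lambda$. Let $\tilde v$ be a corresponding unit eigenvector, chosen as a measurable function of $K'$. By Lemma \ref{LemOutlier},
\[
\langle\bz_j,\tilde v\rangle^2=\tilde\lambda\langle u_j,\tilde u\rangle^2\ge\tilde\lambda/3\ge1/3.
\]
Since $\|\bz_j\|^2\le1+y\le2$, this also shows that $\tilde\lambda\le6$.

Let $\Pi_O$ be the orthogonal projection onto the span of $\bz_k$, $k\in O$. For $k\in O$, the signs $(\zeta_{ki})_{i\le n}$ are independent of the pair formed by $K'$ and $(s_{ki})_{i\le n}$. Hence $\E\langle\tilde v,\bz_k\rangle^2\le1/(qn)$. As $Z^TZ\to I_m$, it follows that $\|\Pi_O\tilde v\|=o_\PP(1)$.

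The vector $x=\tilde v-\Pi_O\tilde v$ is orthogonal to $\bz_k$ for $k\in O$, and it vanishes on $\{i:G_i=3\}$. It is therefore orthogonal to all $\bz_k$ with $k<j$. Thus $Kx=K'x$ and
\[
\|(K-\tilde\lambda)x\|=\|(K'-\tilde\lambda)\Pi_O\tilde v\|\le6\|\Pi_O\tilde v\|=o_\PP(1).
\]
Let $E$ be the spectral projection of $K$ for the interval $[\tilde\lambda-\beta y,\tilde\lambda+\beta y]$. Since $\beta y\ge\delta/4$, the last display gives $\|E\tilde v-\tilde v\|=o_\PP(1)$. Consequently,
\[
\|E\bz_j\|^2\ge\langle\bz_j,E\tilde v\rangle^2\ge1/3-o_\PP(1).
\]

Every eigenvalue of $K$ in this interval lies in $[1+2\beta y,7]$. By Lemma \ref{LemOutlier}(b), its index is at most $j$, and $j\le d$ by \eqref{EqPairs}. Keeping only these eigenvalues in \eqref{EqPositive}, we conclude that
\[
\langle\hat f_d,u_j\rangle\ge\frac{2\beta y}{49}\|E\bz_j\|^2-o_\PP(1)\ge\frac{\delta}{294}-o_\PP(1).
\]
This proves the lemma.\qed

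\subsection{Proof of Corollary \ref{CorNoRule}}

Put $m_0=0$. Choose inductively $n_1<n_2<\dots$ such that $d_{n_i}>m_{i-1}$, where $m_i=d_{n_i}+n_i$. Let $\lambda_k$ be constant on each interval $m_{i-1}<k\le m_i$, with positive values that decrease fast enough for $\sum_k\lambda_k<\infty$. Then $r_{d_{n_i}}\ge n_i$ for all $i$. Hence \eqref{EqCondAsy} fails, and Theorem \ref{ThmHigh}(ii) applies.\qed

\begin{thebibliography}{99}

\bibitem{BLLT}
P.~L. Bartlett, P.~M. Long, G.~Lugosi, and A.~Tsigler.
Benign overfitting in linear regression.
\emph{Proc. Natl. Acad. Sci. USA}, 117:30063--30070, 2020.

\bibitem{BGW}
C.~Brownlees, G.~S. Gu{\dh}mundsson, and Y.~Wang.
Performance of empirical risk minimization for principal component regression.
arXiv:2409.03606, 2024.

\bibitem{Buja}
A.~Buja, L.~Brown, R.~Berk, E.~George, E.~Pitkin, M.~Traskin, K.~Zhang, and L.~Zhao.
Models as approximations I: Consequences illustrated with linear regression.
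\emph{Statist. Sci.}, 34:523--544, 2019.

\bibitem{DK}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{GR}
A.~Green and E.~Romanov.
The high-dimensional asymptotics of principal component regression.
arXiv:2405.11676, 2024.

\bibitem{HKZ}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
Random design analysis of ridge regression.
\emph{Found. Comput. Math.}, 14:569--600, 2014.

\bibitem{HW}
L.~Hucker and M.~Wahl.
A note on the prediction error of principal component regression in high dimensions.
arXiv:2212.04959, 2022.

\bibitem{JW}
M.~Jirak and M.~Wahl.
Relative perturbation bounds with applications to empirical covariance operators.
\emph{Adv. Math.}, 412:108808, 2023.

\bibitem{Kim}
J.~Kim, H.~Fu, P.~Bartlett, J.~D. Lee, and J.~Wu.
Principal component regression dominates all monotone spectral filters for linear regression.
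arXiv:2609.39440, 2026.

\bibitem{KL}
V.~Koltchinskii and K.~Lounici.
Concentration inequalities and moment bounds for sample covariance operators.
\emph{Bernoulli}, 23:110--133, 2017.

\bibitem{LLS}
G.~Lecu\'e, Z.~Li, and Z.~Shang.
Sharp convergence rates for spectral methods via the feature space decomposition method.
arXiv:2512.14473, 2025.

\bibitem{Lin}
J.~Lin, A.~Rudi, L.~Rosasco, and V.~Cevher.
Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces.
\emph{Appl. Comput. Harmon. Anal.}, 48:868--890, 2020.

\bibitem{MR}
A.~Moscovich and S.~Rosset.
On the cross-validation bias due to unsupervised preprocessing.
\emph{J. R. Stat. Soc. Ser. B}, 84:1474--1502, 2022.

\bibitem{Nadler}
B.~Nadler.
Finite sample approximation results for principal component analysis: A matrix perturbation approach.
\emph{Ann. Statist.}, 36:2791--2817, 2008.

\bibitem{RW}
M.~Rei\ss{} and M.~Wahl.
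Nonasymptotic upper bounds for the reconstruction error of PCA.
\emph{Ann. Statist.}, 48:1098--1123, 2020.

\bibitem{Shamir}
O.~Shamir.
The implicit bias of benign overfitting.
In \emph{Proceedings of the 35th Conference on Learning Theory}, 2022.

\bibitem{ZCW}
A.~R. Zhang, T.~T. Cai, and Y.~Wu.
Heteroskedastic PCA: Algorithm, optimality, and applications.
\emph{Ann. Statist.}, 50:53--80, 2022.

\bibitem{Zhao}
P.~Zhao.
De-floored principal component regression: When rank selection alone is insufficient for prediction.
arXiv:2607.16638, 2026.

\end{thebibliography}

\end{document}
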